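# Meta-Learning a Prior over a VC Class from $d$ Examples per Task

Claude

*Autonomous unpublished manuscript*

## Abstract

Estimating the distribution of tasks is a basic problem in transfer learning. Yang, Hanneke, and Carbonell asked how fast an $\alpha$-Hölder prior over a class of VC dimension $d$ can be estimated from $m$ tasks with $d$ labeled examples each. We show that the minimax rate in total variation is $m^{-\alpha/(2\alpha+3d)+o(1)}$, which improves both their upper and their lower bound. With no assumption on the prior, the minimax rate in Wasserstein distance is $m^{-1/(3d)+o(1)}$. Our estimator averages Gaussian meta-posteriors. Its analysis rests on a new inequality, which recovers a measure on a VC class from its $d$-point marginals with a nearly optimal loss.

## 1. Introduction

A *concept learning task* is a problem where a learner sees inputs labeled by an unknown *concept* from a known class, and has to predict further labels. When many tasks are solved, their concepts can be modeled as independent draws from a *prior* (Baxter, 1997). A learner that knows this prior needs fewer labels in a new task. In a spam filter, for example, each user is a task and the prior describes what the population regards as spam. There are many users, but each labels only a few messages.

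Yang et al. (2013) showed that very short tasks suffice. If the class has VC dimension $d$, then $d$ examples per task identify the prior, and fewer may not. Yang et al. (2015) then studied the rate of convergence in the number of tasks $m$, for priors with $\alpha$-Hölder densities. Their upper and lower bounds on the minimax risk in total variation are
$$
\tilde O\Big(m^{-\frac{\alpha^2}{2(d+2\alpha)(\alpha+2d+2)}}\Big)
\qquad\text{and}\qquad
\Omega\Big(m^{-\frac{\alpha}{2\alpha+2d}}\Big). \tag{1}
$$
They left the correct rate open, including whether its exponent is of order $\alpha^2/d^2$ for some classes.

We solve this problem with an approach that has a parallel in meta-Thompson sampling (Kveton et al., 2021). That bandit algorithm puts a *meta-prior* on the unknown prior and samples from the resulting *meta-posterior*. Its analysis has two steps. A Gaussian meta-posterior sample is shown to be accurate in the maximum norm, and a sensitivity lemma converts this accuracy into the quantity of interest. Our analysis has two similar steps. The sensitivity lemma that we need is a combinatorial statement about VC classes.

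Our results are as follows. First, we give an estimator with risk $m^{-\alpha/(2\alpha+3d)+o(1)}$ for every VC class and input distribution. Second, we remove the smoothness assumption and attain $m^{-1/(3d)+o(1)}$ in Wasserstein distance. Third, we prove matching lower bounds on one fixed class. They hold even with $m^{o(1)}$ examples per task, so any constant number of extra examples leaves both exponents unchanged.

## 2. Setting

We use the following notation. Let $[k]=\{1,\dots,k\}$ and $P(\varphi)=\int\varphi\,dP$. The restriction of a vector $v$ to coordinates $J$ is $v_J$. The letter $C$ denotes constants that depend only on $d$ and may change between occurrences. For $N\ge3$, let
$$
\Lambda(N)=\exp\sqrt{\log N\,\log\log N}\,.
$$
Note that $\log N\le\Lambda(N)=N^{o(1)}$.

The model is that of Yang et al. (2015). The learner knows a distribution $D$ on a space $\mathcal X$, and a class $\mathcal H$ of functions $h:\mathcal X\to\{0,1\}$ with VC dimension at most $d$, where $d\ge1$. The distance $\rho(h,h')=D(h\ne h')$ is assumed to be a metric, and $(x,h)\mapsto h(x)$ is measurable. In task $s\in[m]$, a concept $h_s\sim P_*$ and inputs $x_s\sim D^n$ are drawn independently. The learner observes $x_s$ and the labels $y_s=h_s(x_s)\in\{0,1\}^n$. Except in Section 5, we have $n=d$.

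Fix a known probability measure $P_0$ on $\mathcal H$, $L>0$, and $\alpha\in(0,1]$. The family $\mathcal P(L,\alpha)$ consists of priors with a density $f$ with respect to $P_0$ such that $|f(h)-f(h')|\le L\rho(h,h')^\alpha$. We measure errors by the total variation distance $\mathrm{TV}$, or by the Wasserstein distance
$$
W(P,P')=\sup\{P(\varphi)-P'(\varphi):\varphi\text{ is 1-Lipschitz in }\rho\}\,.
$$

We rely on three known facts.

- **(F1)** If $V\subseteq\{0,1\}^N$ has VC dimension at most $d$, then at most $d|V|$ pairs in $V$ differ in exactly one coordinate (Haussler et al., 1994). We call these pairs *edges*.
- **(F2)** For $\gamma\le1$, a $\gamma$-separated subset of $\mathcal H$ has at most $(C/\gamma)^d$ elements (Haussler, 1995).
- **(F3)** Let $\gamma,\eta\le1/2$ and draw $N\ge C\gamma^{-1}\log(1/(\gamma\eta))$ points from $D$. With probability at least $1-\eta$, any two concepts that agree on them are within distance $\gamma$. This is the $\varepsilon$-net theorem (Blumer et al., 1989) for symmetric differences of concepts.

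In the upper bounds, we assume that $\mathcal H$ and $\mathcal X$ are finite. Appendix C shows that this loses no generality.

## 3. Averaged Meta-Posterior

We build the estimator in three stages. Section 3.1 treats a fixed set of inputs, Section 3.2 averages over such sets, and Section 3.3 assembles a density.

### 3.1 Fixed Design with a Gaussian Meta-Posterior

Fix a *design* $X\in\mathcal X^N$ with $N\ge d$, and let $V=\{h(X):h\in\mathcal H\}$ be its set of *patterns*. For $\nu\in\mathbb R^V$ and $J\subseteq[N]$, define the marginal $\nu_J(y)=\sum_{v:\,v_J=y}\nu(v)$. Let $A$ be the matrix that lists all $d$-point marginals,
$$
(A\nu)(J,y)=\nu_J(y)\,,\qquad |J|=d\,,\quad y\in\{0,1\}^d\,.
$$
It has full column rank by Lemma 2 below.

The prior induces a vector $p\in\mathbb R^V$ of pattern probabilities, and a task with inputs $X_J$ reveals a draw from $p_J$. As a working model, suppose that we observe $o\sim\mathcal N(Ap,I)$ and that $p$ has a flat meta-prior. Then the meta-posterior is
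$$
\mathcal N(\Sigma A^\top o,\ \Sigma)\,,\qquad\Sigma=(A^\top A)^{-1}\,.
$$
Let $b_v$ be row $v$ of $\Sigma A^\top$. Then $\|b_v\|_2^2=\Sigma_{vv}$. Moreover, $\Sigma A^\top A=I$ says that
$$
\sum_{|J|=d}b_v\big(J,h(X_J)\big)=\mathbb 1\{h(X)=v\}\qquad\text{for all }h\in\mathcal H\,. \tag{2}
$$
The working model only supplies the weights $b_v$. Our guarantees do not assume that it is correct.

### 3.2 Random Designs

The inputs of a real task need not lie in any fixed design, so we average (2) over random designs. Patterns from different designs are matched by giving them common *tags*.

Fix a number of levels $r\ge3$. Let $X_1,X_2,\dots$ be i.i.d. from $D$ and independent of the data. For $\ell=0,\dots,r$, let $X^\ell$ be the first $N_\ell=\lceil Cr2^\ell\rceil\ge d+3$ of them. Let $E_\ell$ be the event that any two concepts that agree on $X^\ell$ are within distance $2^{-\ell}$. For $\ell\in[r]$, let $G_\ell=E_{\ell-1}\cap E_\ell$. By (F3), the constant in $N_\ell$ can be chosen so that
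$$
\mathbb P(G_\ell)\ge1-2^{1-r}\,. \tag{3}
$$

Lemma 9 gives maps $q_\ell:\mathcal H\to\mathcal H$ that move each concept by at most $Cr2^{-\ell}$ and take at most $Cr$ values on each ball of radius $2^{-\ell}$. We let $q_0$ be constant, with value $z_0$. Order $\mathcal H$ arbitrarily. Let $Z_\ell(h)$ be the image under $q_\ell$ of the first concept that agrees with $h$ on $X^\ell$. The tag of $h$ at level $\ell\in[r]$ is
$$
U_\ell(h)=\big(Z_{\ell-1}(h),Z_\ell(h)\big)\,.
$$
It depends on $h$ only through $h(X^\ell)$, so each pattern of $X^\ell$ has a tag. The construction has two immediate properties.

- **(T1)** On $G_\ell$, both entries of $U_\ell(h)$ are within $\Delta_\ell=Cr2^{-\ell}$ of $h$.
- **(T2)** For each $h$, the tag $U_\ell(h)$ takes at most $M=Cr^2$ values over all designs in $G_\ell$.

From now on, $u$ ranges over the tags that occur on $G_\ell$. Let $K_\ell=2^{r-\ell+2}$. With $b_v$ computed from design $X^\ell$, define
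$$
a_{\ell,u}=\mathbb 1\{G_\ell\}\sum_{v\text{ tagged }u}\|b_v\|_2\,,\qquad
\beta_{\ell,u}=\mathbb 1\big\{G_\ell,\ a_{\ell,u}\le K_\ell M\,\mathbb E[a_{\ell,u}]\big\}\sum_{v\text{ tagged }u}b_v\,.
$$
The second indicator discards designs in which tag $u$ has unusually large weights. Finally, let
$$
g_{\ell,u}(x,y)=\sum_{J\subseteq[N_\ell],\,|J|=d}\mathbb E\big[\beta_{\ell,u}(J,y)\,\big|\,X_J=x\big]\,,\qquad
\hat g_{\ell,u}=\frac1m\sum_{s=1}^m g_{\ell,u}(x_s,y_s)\,.
$$
The function $g_{\ell,u}$ is deterministic and known to the learner. The statistic $\hat g_{\ell,u}$ is an unbiased estimate of $P_*(\psi_{\ell,u})$, where
$$
\psi_{\ell,u}(h)=\mathbb E_{x\sim D^d}\big[g_{\ell,u}(x,h(x))\big]\,.
$$

### 3.3 Density Estimate

Set $r=3+\lfloor(\log_2m)/(2\alpha+3d)\rfloor$ and $\Psi=\sum_u\psi_{r,u}$. Define
$$
\hat f(h)=\sum_{u:\,P_0(\psi_{r,u})>0}\frac{\psi_{r,u}(h)}{\Psi(h)}\cdot\frac{\hat g_{r,u}}{P_0(\psi_{r,u})}\,. \tag{4}
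$$
The output $\hat P$ is a prior whose density is closest to $\hat f$ in $L_1(P_0)$.

## 4. Analysis

Section 4.1 derives the risk bound from our key lemmas and Section 4.2 interprets it. The lemmas are stated in Section 4.3. Section 4.4 covers arbitrary priors.

### 4.1 Risk Bound

**Theorem 1.** For any $\mathcal H$, $D$, $P_0$, and $m\ge3$,
$$
\sup_{P_*\in\mathcal P(L,\alpha)}\mathbb E\big[\mathrm{TV}(\hat P,P_*)\big]\le C(1+L)\,\Lambda(m)^C\,m^{-\frac{\alpha}{2\alpha+3d}}\,.
$$

*Proof.* We work at level $r$ and omit this index. Let $f$ be the density of $P_*$. By Lemma 4 and (3), each $\psi_u$ is nonnegative and
$$
\Psi\ge1-2^{1-r}-1/K_r\ge1/2\,.
$$
Let $\bar f$ be the function in (4) with $\hat g_u$ replaced by $P_*(\psi_u)$.

We start with the bias. The ratio $P_*(\psi_u)/P_0(\psi_u)$ is an average of $f$ over the support of $\psi_u$. By Lemma 4 and (T1), this support has diameter at most $2\Delta_r$. For $P_0$-almost every $h$, the value $\bar f(h)$ is a convex combination of such averages, over supports that contain $h$. Therefore,
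$$
\|\bar f-f\|_{L_1(P_0)}\le L(2\Delta_r)^\alpha\le CLr\,2^{-\alpha r}\,.
$$

Next we bound the noise. Since $\Psi\ge1/2$, Lemma 4 gives
$$
\mathbb E\|\hat f-\bar f\|_{L_1(P_0)}\le2\sum_u\mathbb E\big|\hat g_u-P_*(\psi_u)\big|\le C\Lambda(m)^C\sqrt{2^{3dr}/m}\,.
$$

By the choice of $r$, both $2^{-\alpha r}$ and $\sqrt{2^{3dr}/m}$ are at most $Cm^{-\alpha/(2\alpha+3d)}$. Also $r\le C\Lambda(m)$. The projection of $\hat f$ onto densities at most doubles the error. ∎

### 4.2 Discussion

Theorem 6 shows that the exponent $\alpha/(2\alpha+3d)$ is optimal, so neither bound in (1) is tight. For $\alpha=1$ and $d=3$, those bounds have exponents $1/90$ and $1/8$, and the correct value is $1/11$. Yang et al. (2015) require the estimate to lie in a given subfamily of $\mathcal P(L,\alpha)$. One more projection achieves this and costs a constant factor.

The term $3d$ has a simple meaning. At resolution $\gamma$, the class has up to about $\gamma^{-d}$ regions, and the mass of each is needed to accuracy $\gamma^{d+\alpha}$. In the worst case, a task is informative about a region only if all $d$ inputs split that region, which has probability about $\gamma^d$. Even then, the noise in the labels is of constant order. This suggests $\gamma^{-2(d+\alpha)}\gamma^{-d}$ tasks.

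Theorem 1 also justifies the sampling step of Kveton et al. (2021) in our setting. Let $Q$ be any meta-prior on $\mathcal P(L,\alpha)$, let $P_*\sim Q$, and let $\tilde P$ be one draw from the exact meta-posterior. Given the data, $\tilde P$ and $P_*$ have the same law. Hence
$$
\mathbb E[\mathrm{TV}(\tilde P,P_*)]\le\mathbb E[\mathrm{TV}(\tilde P,\hat P)]+\mathbb E[\mathrm{TV}(\hat P,P_*)]=2\,\mathbb E[\mathrm{TV}(\hat P,P_*)]\,.
$$
Our lower bound is proved for a Bayes risk. Thus a single meta-posterior sample has the optimal exponent in the worst case over $Q$.

### 4.3 Key Lemmas

The analysis uses three lemmas, whose proofs are in Appendix A. The first bounds the sensitivity of a measure to its $d$-point marginals.

**Lemma 2.** Let $V\subseteq\{0,1\}^N$ have VC dimension at most $d$, where $N\ge\max\{d,3\}$. Then for all $\nu\in\mathbb R^V$,
$$
\|\nu\|_1\le C\,N^d\,\Lambda(N)^{4d}\,\|A\nu\|_\infty\,.
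$$

The factor $N^d$ is necessary. Let $V$ consist of the subsets of $[N]$ of size at most $d$, and let
$$
\nu=\sum_{|J|=d}\ \sum_{T\subseteq J}(-1)^{|T|}\delta_T\,. \tag{5}
$$
The inner sum for $J$ has zero marginal on every other set of size $d$. So $\|A\nu\|_\infty=1$, while $\nu(\emptyset)=\binom Nd$.

The proof deletes one coordinate at a time. A deletion merges pairs of patterns, and opposite masses can cancel. Bounding this cancellation directly gives $N^{2d}$, which would put $5d$ in place of $3d$ in Theorem 1. We avoid it by letting each pattern keep its own set of deleted coordinates, at a small price for each.

The second lemma bounds the total standard deviation of the Gaussian meta-posterior.

**Lemma 3.** For every design of size $N\ge\max\{d,3\}$,
$$
\sum_{v\in V}\|b_v\|_2\le C\,N^d\,\Lambda(N)^{4d+1}\,.
$$

Lemma 2 alone does not provide a *linear* reconstruction, which we need in order to average over designs. We obtain one by applying Lemma 2 to a meta-posterior sample.

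The third lemma says that the functions $\psi_{\ell,u}$ nearly form a partition of unity, and that their integrals are estimated accurately.

**Lemma 4.** Let $m\ge3$, $2^r\le8m$, and $\ell\in[r]$. Let $p_{\ell,u}(h)=\mathbb P(G_\ell,\,U_\ell(h)=u)$. Then for all $h$,
$$
0\le\psi_{\ell,u}(h)\le p_{\ell,u}(h)\,,\qquad\sum_u\big(p_{\ell,u}(h)-\psi_{\ell,u}(h)\big)\le1/K_\ell\,.
$$
Moreover, for every prior $P_*$,
$$
\sum_u\mathbb E\big|\hat g_{\ell,u}-P_*(\psi_{\ell,u})\big|\le C\Lambda(m)^C\sqrt{K_\ell\,2^{3d\ell}/m}\,.
$$

### 4.4 Beyond Smooth Priors

Lemma 4 does not use smoothness. By chaining over all levels, we can estimate any prior.

**Theorem 5.** For any $\mathcal H$, $D$, and $m\ge3$, there is an estimator $\hat P$ such that, for every prior $P_*$ on $\mathcal H$,
$$
\mathbb E\big[W(\hat P,P_*)\big]\le C\Lambda(m)^C\,m^{-\frac1{3d}}\,.
$$

*Proof.* Set $r=3+\lfloor(\log_2m)/(3d)\rfloor$ and define a signed measure of total mass one,
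$$
\hat\mu=\delta_{z_0}+\sum_{\ell=1}^r\ \sum_{u=(z,z')}\hat g_{\ell,u}\,(\delta_{z'}-\delta_z)\,.
$$
The formula for $W$ extends to such measures. Let $\hat P$ be a prior closest to $\hat\mu$ in $W$, so that $W(\hat P,P_*)\le2W(\hat\mu,P_*)$.

Fix a 1-Lipschitz $\varphi$, and write $\varphi[u]=\varphi(z')-\varphi(z)$ for $u=(z,z')$. We always have $|\varphi[u]|\le1$. For tags that occur on $G_\ell$, (T1) gives $|\varphi[u]|\le2\Delta_\ell$. For every $h$ and every design,
$$
\varphi(Z_r(h))=\varphi(z_0)+\sum_{\ell=1}^r\varphi[U_\ell(h)]\,.
$$
Now take expectations over the design. By (T1) and (3), $|\varphi(h)-\mathbb E\,\varphi(Z_r(h))|\le\Delta_r+2^{1-r}$. By Lemma 4,
$$
\Big|\mathbb E\,\varphi[U_\ell(h)]-\sum_u\psi_{\ell,u}(h)\,\varphi[u]\Big|\le2^{1-r}+\frac{2\Delta_\ell}{K_\ell}\le Cr2^{-r}\,.
$$
We sum over $\ell$, integrate over $h\sim P_*$, and take the supremum over $\varphi$. This yields
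$$
W(\hat\mu,P_*)\le Cr^22^{-r}+\sum_{\ell=1}^r2\Delta_\ell\sum_u\big|\hat g_{\ell,u}-P_*(\psi_{\ell,u})\big|\,.
$$
By Lemma 4, the expectation of term $\ell$ is at most
$$
C\Lambda(m)^C\,2^{r/2}\,2^{3(d-1)\ell/2}/\sqrt m\,.
$$
Since $d\ge1$, this is largest at $\ell=r$, where it equals $C\Lambda(m)^C2^{-r}\sqrt{2^{3dr}/m}$. The claim follows from $2^{3dr}\le Cm$ and $2^{-r}\le m^{-1/(3d)}$. ∎

This guarantee transfers to longer tasks. Under an optimal coupling of $\hat P$ and $P_*$, the labels of $k+1$ fresh inputs differ with probability at most $(k+1)W(\hat P,P_*)$. So after $k$ examples in a new task, the expected error of the Bayes classifier for $\hat P$ exceeds that of the Bayes classifier for $P_*$ by at most $2(k+1)W(\hat P,P_*)$.

## 5. Lower Bound

Our hard class consists of $d$ separate thresholds. Let $D$ be uniform on $\mathcal X=[d]\times[0,1]$, and let $h_t(i,x)=\mathbb 1\{x\le t_i\}$ for $t\in[0,1]^d$. This class has VC dimension $d$, and $\rho(h_t,h_{t'})=\|t-t'\|_1/d$. Let $P_0$ be uniform in $t$.

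**Theorem 6.** Suppose that each task has $n\ge d$ examples. Let $\bar m=m$ if $n=d$, and $\bar m=m\,(n^2\log(emn))^d$ otherwise. On the above class, every estimator satisfies
$$
\sup_{P_*\in\mathcal P(L,\alpha)}\mathbb E[\mathrm{TV}(\hat P,P_*)]\ge c\,\bar m^{-\frac{\alpha}{2\alpha+3d}}\,,\qquad
\sup_{P_*}\mathbb E[W(\hat P,P_*)]\ge c\,\bar m^{-\frac1{3d}}\,,
$$
where $c>0$ depends only on $d$, $L$, and $\alpha$.

*Proof.* We use Assouad's method. Split $[1/3,2/3]^d$ into $k^d$ cubes of side $\gamma=1/(3k)$. For cube $j$, let
$$
B_j(t)=\mathbb 1\{t\in\text{cube }j\}\prod_{i=1}^d\sin\big(2\pi(t_i-1/3)/\gamma\big)\,.
$$
For a sign vector $\omega$, let $F_\omega=\sum_j\omega_jB_j$. This function has mean zero, is bounded by one, and is $(2\pi d/\gamma)$-Lipschitz in $\rho$. For $0<\tau\le1/2$, let $P_\omega$ have density $1+\tau F_\omega$. It belongs to $\mathcal P(L,\alpha)$ if $\tau\le L\gamma^\alpha/(2\pi d)$. The meta-prior draws $\omega$ uniformly.

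First, we bound the information in one task. Let $\omega$ and $\omega'$ differ only at cube $j$, and write $B_j(t)=\prod_iB_{j,i}(t_i)$. Each factor has integral zero and is supported on a window of length $\gamma$. The inputs cut each segment into intervals, and the labels reveal exactly which product of intervals contains $t$. Both densities are at least $1/2$. So given the inputs, the $\chi^2$-divergence between the two laws of the labels is at most
$$
8\tau^2\prod_{i=1}^d\Xi_i\,,\qquad\Xi_i=\sum_{I}\frac1{|I|}\Big(\int_IB_{j,i}\Big)^2\,,
$$
where $I$ ranges over the intervals of segment $i$.

The product is zero unless every segment receives an input. In that case, each segment receives at most $n'=n-d+1$ inputs. Given the segments of all inputs, the $\Xi_i$ are independent. By the Cauchy–Schwarz inequality, $\Xi_i$ does not decrease when inputs are added. It thus suffices to bound $\mathbb E[\Xi_i]$ for $n'$ uniform inputs.

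An interval $I$ contributes only if it has an endpoint in the window, and then it contributes at most $\gamma^2/\max\{|I|,\gamma\}$. Each input falls in the window with probability $\gamma$. Given its position, the interval on either side of it may reach the end of the segment, and then has length at least $1/3$. The rest of the law of its length has density at most $n'-1$. Therefore,
$$
\mathbb E[\Xi_i]\le2\Gamma\gamma^3\,,\qquad\Gamma=n'\big(3+(n'-1)\log(e/\gamma)\big)\,.
$$
The KL divergence is at most the $\chi^2$-divergence and is additive over tasks. So for all $m$ tasks, it is at most
$$
8m\tau^2(2\Gamma\gamma^3)^d\,. \tag{6}
$$

Second, we relate the risk to the signs. We have $P_\omega(B_j)=\tau\omega_j(\gamma/2)^d$. Let $\hat\omega_j$ be the sign of $\hat P(B_j)$, and let $\sigma_j$ be the sign of $(P_\omega-\hat P)(B_j)$, with ties broken arbitrarily. Then
$$
\tau(\gamma/2)^d\sum_j\mathbb 1\{\hat\omega_j\ne\omega_j\}\le(P_\omega-\hat P)(F_\sigma)\le\min\Big\{2\,\mathrm{TV}(\hat P,P_\omega),\ \frac{2\pi d}{\gamma}W(\hat P,P_\omega)\Big\}\,.
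$$
Suppose that (6) is at most $1/2$. By Pinsker's inequality, each $\hat\omega_j$ is then wrong with probability at least $1/4$. The left side has expectation at least $6^{-d}\tau/4$. So the Bayes risk is at least $c\tau$ in total variation and at least $c\tau\gamma$ in $W$.

It remains to choose the parameters. For total variation, let $\tau=\min\{1/2,L/(2\pi d)\}\gamma^\alpha$ and $k=\lceil C'\bar m^{1/(2\alpha+3d)}\rceil$. For $W$, let $\tau=1/2$ and $k=\lceil C'\bar m^{1/(3d)}\rceil$. Here $C'\ge1$. If $n=d$, then $\Gamma=3$. Otherwise $\Gamma\le C\log(eC')\,n^2\log(emn)$. In all cases, (6) is at most $C\log^d(eC')/(C')^{3d}$, which is below $1/2$ for a large enough $C'$. ∎

## 6. Related Work

The nearest work is Yang et al. (2015), which posed the problem and builds on the identifiability result of Yang et al. (2013). From them we take the use of a large imaginary sample, whose patterns partition the class into small cells. They bound the discrepancy of one pattern on $N$ points by $(N-d)^2d$ times the largest $d$-point discrepancy. Example (5) shows that a factor of $\binom Nd$ can be needed, so this step does not hold as written for $d\ge3$. We do not use it. Their lower bound uses a class that changes with $m$, while ours is fixed.

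The meta-posterior sampling in Section 4.2 comes from Kveton et al. (2021), whose two-step analysis resembles ours. Simchowitz et al. (2021) give general sensitivity bounds for Bayesian decision rules. These papers bound the effect of an error in the prior on the behavior of an algorithm. Lemma 2 bounds the error in the prior by its effect on observations.

That $A$ has full column rank is the linear-algebraic form of Sauer's lemma (Frankl and Pach, 1983; Smolensky, 1997). Lemma 2 makes this quantitative, and we are not aware of an earlier bound with exponent $d$. The weighted edge count in Lemma 7 goes back to Haussler (1995). Isolating a pattern with a few extra coordinates resembles partial identification in population recovery (Wigderson and Yehudayoff, 2016). Lemma 9 is the ball-growing construction of Awerbuch and Peleg (1990), and the chaining in Theorem 5 is standard.

For thresholds on the line and one example per task, our setting is the current status model of survival analysis, where the rate $m^{-1/3}$ is classical (Groeneboom and Wellner, 1992). Our hard class is a product of such models. Theorems 1 and 5 show that no VC class is harder, up to a factor of $m^{o(1)}$.

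## 7. Conclusions

We determine the minimax exponent for estimating a prior over a VC class from $d$ examples per task. It is $\alpha/(2\alpha+3d)$ in total variation for Hölder priors, and $1/(3d)$ in Wasserstein distance for arbitrary priors.

Several questions remain. First, our upper and lower bounds differ by a factor of $\Lambda(m)^C$, and we did not optimize how the constants depend on $d$. Second, we do not determine the rate when the number of examples per task grows polynomially in $m$. Finally, our estimator uses noiseless labels and a known input distribution, as in the original problem, and we make no claim about its running time.

## A. Risk Bound Lemmas

**Proof of Lemma 2.** Let $\delta=\|A\nu\|_\infty$. If $N\le\max\{4d,e^9\}$, the claim follows from Lemma 8. Otherwise, set
$$
\theta=\sqrt{\frac{\log\log N}{\log N}}\le\frac12\,,\qquad q=1-\theta\,,\qquad\kappa=(\log N)^{-1/\theta}\,.
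$$
For $S\subseteq[N]$, let $V_S=\{v_S:v\in V\}$. For $z\in V_S$, define the *value*
$$
w_S(z)=\max_{J\subseteq[N],\ y\in\{0,1\}^J}(1-\kappa)^{|J|}\,\Big|\sum_{v\in V:\ v_S=z,\ v_J=y}\nu(v)\Big|\,.
$$
Our potential is $\Phi(S)=\sum_{z\in V_S}w_S(z)^q$. Since $q\le1$,
$$
\Phi([N])=\sum_v|\nu(v)|^q\ge\|\nu\|_1^q\,. \tag{7}
$$

We first study the deletion of one coordinate $i\in S$. A pattern in $V_{S\setminus\{i\}}$ with a single extension to $S$ has the same value as that extension. Any other pattern $\bar z$ has two extensions $z$ and $z'$, which form an edge of $V_S$. Let their values be $w_1=w_S(z)\ge w_2=w_S(z')$. We claim that
$$
w_1^q+w_2^q-w_{S\setminus\{i\}}(\bar z)^q\le(1+\kappa^\theta)\,w_2^q\,. \tag{8}
$$

This is trivial if $w_1=0$. Otherwise, let $(J,y)$ attain $w_1$. There are two ways to use it for $\bar z$.

- Add the constraint $v_i=z_i$, if it is not already present. The sum is the same as for $z$ and $|J|$ grows by at most one. So the value of $\bar z$ is at least $(1-\kappa)w_1$.
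- Keep $(J,y)$ as it is. The sum for $\bar z$ is the sum for $z$ plus the sum for $z'$. So the value of $\bar z$ is at least $w_1-w_2$.

Thus the value of $\bar z$ is at least $w_1-x$, where $x=\min\{\kappa w_1,w_2\}\le(\kappa w_1)^\theta w_2^q$. Since $(1-t)^q\ge1-t$ for $t\in[0,1]$,
$$
(w_1-x)^q\ge w_1^q-x\,w_1^{-\theta}\ge w_1^q-\kappa^\theta w_2^q\,.
$$
This proves (8).

Each edge of $V_S$ corresponds to exactly one coordinate. We sum (8) over all edges and apply Lemma 7 with weights $w_S^q$, which gives
$$
\sum_{i\in S}\big(\Phi(S)-\Phi(S\setminus\{i\})\big)\le d'\,\Phi(S)\,,\qquad d'=d(1+\kappa^\theta)=d\Big(1+\frac1{\log N}\Big)\,.
$$
So some $i\in S$ satisfies $\Phi(S\setminus\{i\})\ge(1-d'/|S|)\Phi(S)$.

Starting from $[N]$, we delete such coordinates until a set $S_0$ of size $4d$ remains. We have $d'\le2d$ and $N^{d'}=e^dN^d$. Also $-\log(1-t)\le t+t^2$ for $t\in[0,1/2]$. Therefore,
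$$
\Phi([N])\le\Phi(S_0)\prod_{j=4d+1}^N\Big(1-\frac{d'}j\Big)^{-1}\le CN^d\,\Phi(S_0)\,. \tag{9}
$$

Each sum in the definition of $w_{S_0}$ is zero or an entry of $\nu_{S_0\cup J}$. By Lemma 8,
$$
w_{S_0}(z)\le\max_{t\ge0}\,e^{-\kappa t}\,C(4d+t)^{2d}\,\delta\le C\kappa^{-2d}\delta\,.
$$
There are at most $2^{4d}$ patterns on $S_0$. We combine this with (7) and (9), and use $1/q\le1+2\theta\le2$, to get
$$
\|\nu\|_1\le C\,N^{d}\,N^{2d\theta}\,\kappa^{-2d}\,\delta\,.
$$
Finally, $N^\theta=\kappa^{-1}=\Lambda(N)$. ∎

**Proof of Lemma 3.** Let $\xi\sim\mathcal N(0,\Sigma)$ be a meta-posterior sample minus its mean. The covariance of $A\xi$ is $A(A^\top A)^{-1}A^\top$, which is an orthogonal projection. So each of the at most $(2N)^d$ entries of $A\xi$ is a centered Gaussian with variance at most one. It follows that $\mathbb E\|A\xi\|_\infty\le C\sqrt{\log N}$. By Lemma 2,
$$
\sqrt{2/\pi}\,\sum_v\|b_v\|_2=\sqrt{2/\pi}\,\sum_v\sqrt{\Sigma_{vv}}=\mathbb E\|\xi\|_1\le CN^d\Lambda(N)^{4d}\sqrt{\log N}\,.
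$$
The claim follows from $\sqrt{\log N}\le\Lambda(N)$. ∎

**Proof of Lemma 4.** We omit the index $\ell$. Each $X_J$ has law $D^d$. So the tower rule and (2) give
$$
\psi_u(h)=\mathbb E\Big[\sum_J\beta_u\big(J,h(X_J)\big)\Big]=\mathbb P\big(G,\ U(h)=u,\ a_u\le KM\,\mathbb E[a_u]\big)\,.
$$
Hence $0\le\psi_u(h)\le p_u(h)$. By Markov's inequality, $p_u(h)-\psi_u(h)\le1/(KM)$. By (T2), at most $M$ tags have $p_u(h)>0$. This proves the first claim.

For the second claim, fix $h$. By the Cauchy–Schwarz and Jensen inequalities,
$$
\mathbb E_{x\sim D^d}\big[g_u(x,h(x))^2\big]\le\binom Nd\sum_J\mathbb E\big[\beta_u(J,h(X_J))^2\big]\le N^d\,\mathbb E\|\beta_u\|_2^2\,.
$$
By definition, $\|\beta_u\|_2\le a_u$ and $\|\beta_u\|_2\le KM\,\mathbb E[a_u]$. So the right side is at most $N^dKM\,\mathbb E[a_u]^2$. The statistic $\hat g_u$ is a mean of $m$ i.i.d. terms with expectation $P_*(\psi_u)$. Therefore,
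$$
\sum_u\mathbb E\big|\hat g_u-P_*(\psi_u)\big|\le\sqrt{\frac{N^dKM}m}\ \mathbb E\Big[\sum_ua_u\Big]\le C\Lambda(N)^{4d+1}\sqrt{\frac{N^{3d}KM}m}\,.
$$
The last step is Lemma 3, since each pattern has one tag. To finish, we substitute $N\le Cr2^\ell$ and $M=Cr^2$. Because $2^r\le8m$, both $r$ and $\Lambda(N)$ are at most $C\Lambda(m)^C$. ∎

## B. Technical Lemmas

**Lemma 7.** Let $V\subseteq\{0,1\}^N$ have VC dimension at most $d$, and let $w:V\to[0,\infty)$. Then
$$
\sum_{\text{edges }\{v,v'\}}\min\{w(v),w(v')\}\le d\sum_vw(v)\,.
$$

*Proof.* Apply (F1) to $\{v:w(v)>t\}$ and integrate over $t>0$. ∎

**Lemma 8.** In the setting of Lemma 2, every nonempty $J\subseteq[N]$ satisfies $\|\nu_J\|_1\le C|J|^{2d}\|A\nu\|_\infty$.

*Proof.* Let $s_j=\max_{|J|=j}\|\nu_J\|_1$. For $j\le d$, we have $s_j\le s_d\le2^d\|A\nu\|_\infty$. Now fix $J$ with $|J|=j>d$.

Since $J$ is not shattered, $\nu_J$ vanishes at some vertex of $\{0,1\}^J$. For adjacent vertices $y$ and $y'$, the sum $\nu_J(y)+\nu_J(y')$ is an entry of a marginal on $j-1$ coordinates. So $|\nu_J(y')|\le|\nu_J(y)|+s_{j-1}$. Every vertex is within $j$ steps of the vanishing one, and thus $s_j\le j2^js_{j-1}$. This proves the claim for $j\le2d$.

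Let $j>2d$. Merging an edge $\{y,y'\}$ reduces the $\ell_1$ norm by at most $2\min\{|\nu_J(y)|,|\nu_J(y')|\}$. By Lemma 7,
$$
\sum_{i\in J}\big(\|\nu_J\|_1-\|\nu_{J\setminus\{i\}}\|_1\big)\le2d\,\|\nu_J\|_1\,.
$$
Hence $s_j\le\frac j{j-2d}\,s_{j-1}$, and by induction $s_j\le\binom j{2d}s_{2d}$. ∎

**Lemma 9.** Let $\gamma=2^{-\ell}$ with $\ell\ge1$. There is a map $q_\ell:\mathcal H\to\mathcal H$ with $\rho(h,q_\ell(h))\le C\ell\gamma$ that takes at most $C\ell$ values on each ball of radius $\gamma$.

*Proof.* Let $\mathcal M$ be a maximal $\gamma$-separated set. By (F2), $\log_2|\mathcal M|\le C\ell$. We cluster $\mathcal M$ in rounds.

At the start of a round, all unclustered points are active. Pick an active point $z$, and let $k_i$ be the number of active points within $4\gamma i$ of it. Take the least $i\ge0$ with $k_{i+1}\le2k_i$, which satisfies $i\le\log_2|\mathcal M|$. The active points within $4\gamma i$ of $z$ form a cluster with center $z$. All points within $4\gamma(i+1)$ of $z$ become inactive. The round continues until no point is active.

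Each round clusters at least half of the remaining points, so there are at most $1+\log_2|\mathcal M|$ rounds. Clusters from the same round are more than $4\gamma$ apart.

Assign to each $h$ a point of $\mathcal M$ within $\gamma$, and let $q_\ell(h)$ be the center of its cluster. Then $\rho(h,q_\ell(h))\le\gamma+4\gamma\log_2|\mathcal M|$. The points assigned to a ball of radius $\gamma$ are within $4\gamma$ of each other. So they meet at most one cluster from each round. ∎

## C. Infinite Classes

Let $\zeta=m^{-2/\alpha}$ for Theorem 1 and $\zeta=m^{-2}$ for Theorem 5. Let $\mathcal H'$ be a maximal $\zeta$-separated subset of $\mathcal H$, which is finite by (F2). Let $\chi$ map each concept to a nearest element of $\mathcal H'$, with ties broken by a fixed order. Denote the images of $P_*$ and $P_0$ under $\chi$ by $P_*'$ and $P_0'$.

We run the estimator for $\mathcal H'$. Inputs that no concept in $\mathcal H'$ distinguishes can be identified, so $\mathcal X$ also becomes finite. Replacing each $h_s$ by $\chi(h_s)$ changes the data with probability at most $md\zeta\le d/m$. Both losses are bounded by one, so the risk for estimating $P_*'$ changes by at most $d/m$.

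For Theorem 5, it remains to note that $W(P_*,P_*')\le\zeta$.

For Theorem 1, let $f'(z)$ be the $P_0$-average of $f$ over $\chi^{-1}(z)$, or $f(z)$ if that set is null. Then $f'$ is a density of $P_*'$ with respect to $P_0'$, and $|f'(z)-f(z)|\le L\zeta^\alpha$. Since $\mathcal H'$ is $\zeta$-separated, $f'$ is Hölder with constant $3L$. Also $|f-f'\circ\chi|\le2L\zeta^\alpha$. We lift the estimated density to $\mathcal H$ by composing it with $\chi$, which preserves $L_1$ distances. The total additional error is at most $C(1+L)/m$.
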